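\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm,tikz,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Dgm}{\mathrm{Dgm}}
\newcommand{\VR}{\mathrm{VR}}
\newcommand{\tow}{\mathrm{tow}}
\newcommand{\pin}{\mathrm{pin}}

\title{Gradient descent on a persistence-based loss\\ can take non-elementary time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a large class of functions of persistence, the loss is known to converge along stochastic subgradient descent. We show that this convergence can be non-elementarily slow for a standard loss: the squared $2$-Wasserstein distance, with Euclidean ground metric, between the $1$-dimensional Vietoris-Rips diagram of a planar point cloud and a target diagram. For every large $m$, we construct a target and an open set of initial clouds of $43m-3$ points from which the loss falls below a prescribed small fraction of its initial value, although halving it takes a number of iterations that is at least a tower of exponentials of height proportional to $m$. Up to a prescribed error, the loss decreases linearly in the iterated logarithm of the accumulated learning rate. Without noise, this holds for all sufficiently small learning rates with divergent sum. With noise of bounded variance, it holds with high probability for inverse-time learning rates that start small enough. The construction repeats one fixed pattern, and none of its parameters is tuned to $m$.
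\end{abstract}

\section{Introduction}

A basic task in topological optimization is to move a point cloud until its persistence diagram resembles a given one. It goes back to \cite{GHO16}, and is now usually solved by gradient descent on a Wasserstein distance between diagrams---see \cite{CILN26} for a survey. This practice was justified by Carri\`ere, Chazal, Glisse, Ike and Kannan \cite{CCG20}. They proved that the persistence map is semi-algebraic and, using \cite{DDKL20}, that for definable locally Lipschitz losses the values along bounded stochastic subgradient sequences converge and the limit points are critical \cite[Theorem~4.2]{CCG20}. Their theorem gives no rate. Later work obtained rates for reaching approximate stationarity, for a gradient sampling variant \cite{LCLO21} and for the subgradient method on semi-algebraic functions \cite{CS26}. However, an approximately stationary point may lie on a plateau, so these rates do not say when the loss approaches its limit. For specially designed smooth functions, plateaus can last exponentially long \cite{DJL17,Zuo20}. We know of no published lower bound of this kind for a loss used in topological optimization.

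\paragraph{Contributions and organization of the article.}
We prove that the convergence of the loss in \cite[Theorem~4.2]{CCG20} admits no elementary rate, that is, no bound by a tower of exponentials of fixed height in the number of points. This is already so for the squared Wasserstein loss on $1$-dimensional Vietoris-Rips diagrams in the plane. We also determine the whole training curve of our example. It is a row of $m$ identical units. For small learning rates $\alpha_k$, under a summability condition on the noise, its loss satisfies
\[
\frac{\cL(X_k)}{\cL(X_0)}\approx\max\Big(0,\,1-\frac{\log^*(\alpha_0+\dots+\alpha_{k-1})}{m}\Big)
\]
for all $k$, where $\log^*$ is the iterated logarithm (Theorem~\ref{thm:main}).

The idea is as follows. Each unit has a slow coordinate $\sigma$. While a certain edge of the unit gives birth to a homology class, the loss holds this edge in place and $\sigma$ behaves like a solution of $\dot\sigma=-\sigma$. When the previous unit moves, the persistence pairing changes, the edge is released, and the behavior becomes $\dot\sigma=\sigma^3$. A unit released at time $s$ thus starts from $\sigma\approx e^{-s}$ and waits for a time of order $e^{2s}$ before it releases the next one.

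Contracting a coordinate while the earlier saddles are being crossed is the idea of Du et al.\ \cite{DJL17}, whose saddles are nondegenerate. The main difficulty here is that the function cannot be designed: only the target and the initial cloud may be chosen. Following Beers et al.\ \cite{BHL24}, we regard the edges that determine the diagram as a bar framework. We make its saddle degenerate by letting one pair of collinear bars drive another, a classical source of higher-order flexibility \cite{Tar89,GHT25}.

We first compute the loss near a perturbed grid (Section~\ref{sec:grid}) and describe its saddles (Section~\ref{sec:geometry}). We then state and prove the main theorem (Section~\ref{sec:min}). The more technical proofs are in the Appendix.

\section{Point clouds near a grid and their persistence diagrams}\label{sec:grid}

In this section, we construct a cloud near which the loss is a sum of spring energies, coupled only through the persistence pairing.

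\subsection{Vietoris-Rips filtrations and the Wasserstein loss}

For $X\in(\bR^2)^n$, let $\VR_r(X)$ be the complex of subsets of $X$ of diameter at most $r$. Let $\Dgm(X)$ be the $1$-dimensional persistence diagram of this filtration, over any fixed field and without diagonal points. Given a finite diagram $D$, we consider
\begin{equation}\label{eq:loss}
\cL(X)=W_2(\Dgm(X),D)^2 .
\end{equation}
This is the minimum cost of a partial matching, where a matched pair pays its squared Euclidean distance and an unmatched point pays its squared Euclidean distance to the diagonal. The function $\cL$ is semi-algebraic and locally Lipschitz, so it belongs to the framework of \cite{CCG20}.

We use the stability theorem \cite{CSEM06} in the following form: if every point of $X$ moves by at most $\rho$, then $\Dgm(X)$ moves by at most $2\rho$ in the bottleneck distance.

\subsection{Persistence computation for perturbed grids}

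Let $S_m$ be the set of integer points of $[1,9m-1]\times[-2,2]$, with the points $(9j,\pm1)$ removed. It has $n=43m-3$ points. Its \emph{grid graph} joins the points at distance $1$. The bounded faces of this graph are unit squares, called \emph{cells}, and $2\times2$ squares around the removed points, called \emph{holes}. The \emph{chords} of a cell are its two diagonals. The chords of a hole are the two segments joining midpoints of opposite sides.

\begin{proposition}\label{prop:grid}
Let $X$ be obtained by moving each point of $S_m$ by at most $1/100$, and measure all lengths in $X$. The births of $\Dgm(X)$ are the lengths of the grid edges outside a minimum spanning tree of the grid graph. Its deaths are the lengths of the shorter chords, one for each bounded face.
\end{proposition}

\begin{proof}
See Appendix.
\end{proof}

\subsection{The reference cloud}

For $1\le j\le m$ and $1\le i\le8$, column $i$ of \emph{unit} $j$ consists of the five points of abscissa $9(j-1)+i$. We call them $T_i,U_i,H_i,V_i,B_i$, from top to bottom. For $j\ge2$, the unit also has a column $0$, made of $T_0,H_0,B_0$. Two edges play a special role:
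\[
f=H_4H_5,\qquad g=H_7H_8 .
\]
We write $\ell_e$ for the length of an edge $e$. We perturb all the units in the same way, in three steps.

\paragraph{First step: selecting the edges.}
Fix a small $\tau>0$ and let $(u_1,\dots,u_8)=(1,-3,3,2,1,-1,2,1)$. Give $U_i,V_i$ the ordinates $\pm(1+\tau u_i)$, and $T_i,B_i$ the ordinates $\pm(2-2\tau)$. Raise $H_5,H_6,H_7$ by $\tau^2$, and move $B_0$ to the left by $\tau^2$. Then $\ell_f=\ell_g=\sqrt{1+\tau^4}$. The following grid edges, called \emph{long}, have length at least $1+\tau^2/3$:
\[
H_iU_i,\ H_iV_i\ \ (i\ne2,6),\qquad U_iU_{i+1},\ V_iV_{i+1}\ \ (1\le i\le 7),\qquad U_2T_2,\ V_2B_2,\ B_0B_1 .
\]
The remaining grid edges, other than $f$ and $g$, have length at most $1$ and are called \emph{short}.

The pairs $(p,q)$ of adjacent columns with $u_p>u_q$ are
\[
(1,2),\ (3,2),\ (3,4),\ (4,5),\ (5,6),\ (7,6),\ (7,8).
\]
The shorter chords of the four cells between such columns are $U_pT_q$, $H_pU_q$, $H_pV_q$ and $V_pB_q$. The shorter chords of the holes are $H_0T_0$ and $H_0B_0$.

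Let $E_0=\{T_0H_0,H_0B_0,B_0B_1\}$, and let $E$ be the set of all other long edges and shorter chords of a unit. The graph $E$ has $56$ edges and $32$ vertices, and has no vertex in common with $E_0$. We call it the \emph{frame}---see Figure~\ref{fig:unit}.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1]
\draw[gray!40] (1,-2) grid (8,2);
\foreach \s in {1,-1}{
  \foreach \a/\b in {1/2,3/2,3/4,4/5,5/6,7/6,7/8}{
    \draw[thick] (\a,0)--(\a,\s)--(\b,\s)--cycle;
    \draw[thick] (\a,\s)--(\b,2*\s);}
  \draw[thick] (2,\s)--(2,2*\s);
  \draw[thick] (8,0)--(8,\s);}
\draw[very thick,dashed] (4,0)--node[above,pos=.7]{$f$}(5,0);
\draw[very thick,dashed] (7,0)--node[above,pos=.7]{$g$}(8,0);
\foreach \x in {1,...,8}{
  \node at (\x,-2.45) {$\x$};
  \foreach \y in {-2,...,2}{\fill (\x,\y) circle (1.5pt);}}
\foreach \y/\lab in {2/T,1/U,0/H,-1/V,-2/B}{\node at (0.45,\y) {$\lab$};}
\end{tikzpicture}
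\caption{Columns $1$ to $8$ of a unit, drawn on the unperturbed grid. The frame $E$ is in solid black.}
\label{fig:unit}
\end{figure}

\paragraph{Second step: separating the lengths.}
Perturb all ordinates slightly, keeping $y(H_5)-y(H_4)=y(H_7)-y(H_8)$, so that $\ell_f=\ell_g$ still holds. On this hyperplane, the squared lengths of the edges of $E\cup E_0\cup\{f\}$ are pairwise distinct polynomials in the ordinates. We can therefore make these lengths pairwise distinct. We take the perturbation so small that the shorter chords are unchanged, and that $\ell_f$ stays strictly between the short and the long edges. Let $\ell_*$ be the resulting value of $\ell_f$.

\paragraph{Third step: bending the last column.}
Given small $\kappa,\gamma\ge0$, move $H_8$ to the left by $\kappa$, and adjust its ordinate so that $\ell_g=\ell_*-\gamma$. Since $g$ is not horizontal, the adjustment is small and analytic in $(\kappa,\gamma)$.

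\medskip
We denote by $Z_m$ the resulting cloud, and by $Z\in\bR^{64}$ the position of its first frame. For a cloud $X$ near $Z_m$, let $x^j\in\bR^{64}$ and $\bar x^j\in\bR^8$ be the positions of the vertices of $E$ and $E_0$ in unit $j$, translated by $(-9(j-1),0)$.

\begin{proposition}\label{prop:formula}
There is $\rho>0$, independent of $m$ and of small $\kappa,\gamma$, with the following property. For $\varpi\in\bR^E$ with $|\varpi|\le\rho$, let $D_m$ be obtained from $\Dgm(Z_m)$ by replacing each coordinate equal to $\ell_e(Z)$, $e\in E$, with $\ell_e(Z)+\varpi_e$. If every point of $X$ is within $\rho$ of its position in $Z_m$, then the loss with target $D_m$ is
\begin{equation}\label{eq:formula}
\cL(X)=\sum_{j=1}^mF(x^j)+\sum_{j=2}^mF_0(\bar x^j)+\sum_{j=1}^{m-1}\Big(\max\big(\ell_g(x^j),\ell_f(x^{j+1})\big)-\ell_*\Big)^2,
\end{equation}
where $F=\sum_{e\in E}(\ell_e-\ell_e(Z)-\varpi_e)^2$ and $F_0=\sum_{e\in E_0}(\ell_e-\ell_e(Z_m))^2$.
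\end{proposition}

\begin{proof}
For small $\rho$, the strict comparisons above hold in $X$. The short edges form a forest. One of its trees contains the top row, every column $6$ and the bottom row. For each $j<m$, another tree consists of $H_8$ in unit $j$ and $H_0,\dots,H_4,U_2,V_2$ in unit $j+1$. It is joined to the first tree by the edge $g$ of unit $j$ and by the edge $f$ of unit $j+1$. The two remaining trees lie at the ends of the strip, and are joined to the first one by the edge $f$ of unit $1$ and the edge $g$ of unit $m$.

Kruskal's algorithm therefore rejects exactly the long edges and the longer edge of each of the $m-1$ pairs. By Proposition~\ref{prop:grid}, the coordinates of $\Dgm(X)$ are the lengths of the copies of $E\cup E_0$, together with the maxima in \eqref{eq:formula}.

Take $\rho$ much smaller than the gaps between the reference lengths of $E\cup E_0\cup\{f\}$. Each coordinate of $\Dgm(X)$ is then within $2\rho$ of a unique reference length, which we call its type. All bars are longer than $0.3$, so stability gives a bijection from $\Dgm(X)$ to $\Dgm(Z_m)$ that preserves types. The induced matching with $D_m$ has cost \eqref{eq:formula}. It is optimal: each coordinate of $\Dgm(X)$ is compared with the nearest value occurring in $D_m$, and a point would pay more if it were left unmatched.
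\end{proof}

\section{Local geometry of the loss}\label{sec:geometry}

\subsection{Frameworks and stresses}

Let $\ell=(\ell_e)_{e\in E}$, let $J$ be its Jacobian matrix at $Z$, and let $\cN=(\ker J)^\perp$. A \emph{stress} is a vector of $\bR^E$ orthogonal to the range of $J$. There is a unique decomposition
\[
\ell(x)-\ell(Z)=Jz(x)+r(x),
\]
where $z(x)\in\cN$ and $r(x)$ is a stress. The differential of $z$ at $Z$ is the orthogonal projection onto $\cN$. The next proposition provides a motion of the frame that changes $\ell$ only at fourth order, but shortens $f$ and lengthens $g$ at first order.

\begin{proposition}\label{prop:normal}
For small $\kappa,\gamma\ge0$, the matrix $J$ has rank $54$, and there is an analytic function $\sigma$ near $Z$ with the following properties. We have $\sigma(Z)=0$, and $\nu=\nabla\sigma(Z)$ is a unit vector of $\ker J$. The maps $r,\ell_f,\ell_g$ are analytic functions of $\xi=(\sigma,z)$, and
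\[
r(\sigma,0)=\sigma^4\omega+O(|\sigma|^5),\quad \partial_zr=O(\sigma^2+|z|),\quad \partial_\sigma\ell_f(0)=-\kappa_1,\quad \partial_\sigma\ell_g(0)=\kappa_2>0 .
\]
All these objects depend analytically on $(\kappa,\gamma)$. If $\kappa=0$, then $\kappa_1=0$. If $\kappa>0$, then $\kappa_1>0$ and $\omega\ne0$.
\end{proposition}

\begin{proof}
See Appendix.
\end{proof}

\subsection{A degenerate saddle}

Let $\eta,\vartheta\in(0,1)$ be given; they will be the parameters of Theorem~\ref{thm:main}. Set $\eta_0=\eta/100$. Since $J$ has constant rank, there is $\mu\in(0,\vartheta]$ such that $J^TJ\ge\mu$ on $\cN$ for all small $\kappa,\gamma$. We fix $\kappa>0$ so small that
\begin{equation}\label{eq:weak}
\kappa_1\le\mu/32
\end{equation}
for all small $\gamma$. For $\gamma>0$, we define the target $D_m$ by
\[
\varpi=\lambda^4\omega,\qquad\text{where}\quad\lambda=(1+\eta_0)\gamma/\kappa_2 .
\]
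As $\omega$ is a stress,
\[
F=|Jz|^2+|r-\lambda^4\omega|^2,\qquad \nabla F(Z)=0,\qquad h_0:=F(Z)=\lambda^8|\omega|^2 .
\]

Let $\cB$ be the closed ball of radius $\sqrt\gamma$ around $Z$. From now on, $O(\cdot)$ and $o(\cdot)$ refer to $\gamma\to0$, uniformly on $\cB$, and $c$ denotes positive constants independent of $\gamma$.

We have $\partial_z^2F=2J^TJ+o(1)$. Hence $\partial_zF=0$ has a unique small solution $z=z_*(\sigma)$, which is analytic, and Proposition~\ref{prop:normal} gives $z_*=O(\sigma^2(\lambda^4+\sigma^4))$. Set
\[
w=z-z_*(\sigma),\qquad \varphi(\sigma)=F(\sigma,z_*(\sigma)).
\]
At $z=z_*(\sigma)$ we have $r=\sigma^4(\omega+o(1))$ and $\partial_\sigma r=4\sigma^3(\omega+o(1))$, so that
\begin{equation}\label{eq:phi}
\varphi'(\sigma)=-8|\omega|^2\sigma^3\big(\lambda^4-\sigma^4+o(\lambda^4+\sigma^4)\big),\qquad \varphi(\lambda u)/h_0\longrightarrow(1-u^4)^2 .
\end{equation}
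By analyticity in $(u,\gamma)$, this convergence holds with all derivatives on bounded intervals. Taylor's formula in $w$ gives
\begin{equation}\label{eq:split}
c|w|^2\le F-\varphi(\sigma)\le O(|w|^2),\qquad \nabla F=2J^TJw+\varphi'(\sigma)\nu+o\big(|w|+|\varphi'(\sigma)|\big).
\end{equation}

Thus $Z$ is a saddle of order four. By the choice of $\lambda$, the length $\ell_g$ reaches $\ell_*$ shortly before the bottom $\sigma\approx\lambda$. The two regimes of a frame are governed by
\[
F_\pin=F+(\ell_f-\ell_*)^2\qquad\text{and}\qquad G=F+\max(\ell_g-\ell_*,0)^2 .
\]
For the last unit, whose edge $g$ does not appear in \eqref{eq:formula}, we set $G=F$ instead. In both cases, let
\[
R=\{x\in\cB:\ \sigma(x)\ge0,\ G(x)\le0.9\,h_0\},\qquad h_*=\min_RG .
\]

\begin{proposition}\label{prop:PL}
For small $\gamma>0$, there are $\theta\in[c\gamma^6,\mu]$ and $\varepsilon\in(0,\eta_0h_0)$ such that:
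\begin{enumerate}
\item on $\cB$, we have $F_\pin-h_0\ge c|\xi|^2$ and $|\nabla F_\pin|^2\ge4\theta(F_\pin-h_0)$; similarly, $|\nabla F_0|^2\ge4\theta F_0$ near the reference position;
\item on $R$, we have $0.4\lambda\le\sigma\le1.2\lambda$, $\ell_f<\ell_*$ and $|\nabla G|^2\ge4\theta(G-h_*)$; moreover $h_*\le\eta_0h_0$;
\item except for the last unit, $x\in R$ and $G(x)\le h_*+\varepsilon$ imply $\ell_g(x)\ge\ell_*+\varepsilon$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix.
\end{proof}

\section{Minimization of the loss}\label{sec:min}

\subsection{Stochastic gradient descent}

The algorithm studied in \cite{CCG20} is
\begin{equation}\label{eq:sgd}
X_{k+1}=X_k-\alpha_k(y_k+\zeta_k),\qquad y_k\in\partial\cL(X_k).
\end{equation}
Here $\partial\cL$ is the Clarke subdifferential, the learning rates $\alpha_k>0$ are deterministic, and the noise $\zeta_k$ has mean zero conditionally on the past. We call $t_k=\sum_{i<k}\alpha_i$ the \emph{time}. Let
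\[
\tow(0)=1,\qquad \tow(i+1)=2^{\tow(i)},\qquad \log^*t=\min\{i\ge0:t\le\tow(i)\}.
\]

\begin{theorem}\label{thm:main}
Let $\eta,\vartheta\in(0,1)$. There are $\bar\alpha\in(0,1)$, an integer $m_0$, a periodic subset of the plane and a finite set of real numbers with the following property. For every $m\ge m_0$, there are a cloud $X^m$ of $43m-3$ points, contained in $m$ consecutive periods of the periodic set, and a diagram $D_m$ with coordinates in the finite set, such that the statement below holds for the loss \eqref{eq:loss} with target $D_m$.

Assume that every point of $X_0$ is within distance $1$ of the corresponding point of $X^m$, that $\alpha_k\le\bar\alpha$ for all $k$, and that $\sum_k\alpha_k=+\infty$. Set
\[
\cV=\sum_{k\ge0}\alpha_k^2\,e^{2\vartheta t_k}\,\mathbb E|\zeta_k|^2 .
\]
Then, with probability at least $1-4\cV$, the iterates \eqref{eq:sgd} converge to a local minimizer of $\cL$, and
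\[
\left|\frac{\cL(X_k)}{\cL(X_0)}-\max\Big(0,\,1-\frac{\log^*t_k}{m}\Big)\right|\le\eta\qquad\text{for all }k\ge0 .
\]
\end{theorem}

The theorem applies in particular to inverse-time decay, the schedule used in \cite{CCG20} to meet the assumptions of their convergence theorem.

\begin{corollary}\label{cor:main}
Let $\eta\in(0,1/4]$, $a>0$ and $\vartheta=\min(1/2,1/(4a))$. With $m$, $D_m$ and $X_0$ as in Theorem~\ref{thm:main}, the two properties
\[
\cL(X_k)\ge\tfrac12\cL(X_0)\ \text{ for all }k\le\tow(\lfloor m/4\rfloor),\qquad \lim_{k\to\infty}\cL(X_k)\le\eta\,\cL(X_0)
\]
hold in each of the following situations:
\begin{enumerate}
\item always, if there is no noise, $\alpha_k\le\bar\alpha$ and $\sum_k\alpha_k=+\infty$;
\item with probability at least $1-8a^2\varsigma^2/(k_0-1)$, if $\mathbb E|\zeta_k|^2\le\varsigma^2$ and $\alpha_k=a/(k+k_0)$ with $k_0\ge\max(2,a/\bar\alpha)$.
\end{enumerate}
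\end{corollary}

\begin{proof}
Since $t_k\le k$, it suffices to bound $\cV$. In the first case $\cV=0$. In the second, $t_k\le a\ln\frac{k+k_0}{k_0-1}$, so
\[
\cV\le a^2\varsigma^2(k_0-1)^{-1/2}\sum_{k\ge0}(k+k_0)^{-3/2}\le\frac{2a^2\varsigma^2}{k_0-1}.\qedhere
\]
\end{proof}

\subsection{The trajectory of one unit}

We use the classical descent estimate under a gradient inequality \cite{Pol63}, with error terms.

\begin{lemma}\label{lem:descent}
Let $\Phi$ have a $\Lambda$-Lipschitz gradient on a convex set containing the points $x_{i+1}=x_i-\alpha_i(\nabla\Phi(x_i)+e_i)$ and their starting point, where $\alpha_i\le1/\Lambda$. Then
\begin{equation}\label{eq:descent}
\Phi(x_{i+1})\le\Phi(x_i)-\tfrac12\alpha_i|\nabla\Phi(x_i)|^2+\tfrac12\alpha_i|e_i|^2 .
\end{equation}
Assume moreover that $|\nabla\Phi(x_i)|^2\ge4\theta(\Phi(x_i)-h)\ge0$ for $K\le i\le k$, and set
$A=\Phi(x_K)-h+\sum_{K\le i<k}\alpha_ie^{\theta(t_{i+1}-t_K)}|e_i|^2$. Then
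\[
\Phi(x_k)-h\le Ae^{-\theta(t_k-t_K)},\qquad\sum_{K\le i<k}\alpha_i|\nabla\Phi(x_i)|\le2\sqrt{A/\theta}.
\]
\end{lemma}

\begin{proof}
Inequality \eqref{eq:descent} follows from the quadratic upper bound for $\Phi$. It implies
\[
\Phi(x_{i+1})-h+\tfrac14\alpha_i|\nabla\Phi(x_i)|^2\le e^{-\theta\alpha_i}(\Phi(x_i)-h)+\alpha_i|e_i|^2 .
\]
Multiply by $e^{\theta(t_{i+1}-t_K)}$ and sum. This gives the first bound, as well as $\sum\alpha_ie^{\theta(t_{i+1}-t_K)}|\nabla\Phi(x_i)|^2\le4A$. The second bound follows by the Cauchy-Schwarz inequality, since $\sum\alpha_ie^{-\theta(t_{i+1}-t_K)}\le1/\theta$.
\end{proof}

Define $\Theta>0$ by $2h_0e^{-\theta\Theta}=\varepsilon$. Our last parameter is $\delta>0$, which is chosen small after $\gamma$. We assume that $\alpha_k\le\delta$ and $t_k\to+\infty$. The letter $C$ denotes constants that may depend on $\gamma$, but not on $\delta$, $m$ or the trajectory. Constants $C_\delta$ may also depend on $\delta$.

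\begin{definition}\label{def:adm}
Let $(x_k)$ be a sequence in $\bR^{64}$. Its \emph{firing time} $s'$ is the first $t_k$ with $\sigma(x_k)\ge\lambda/2$, or $+\infty$ if there is none. The sequence is \emph{admissible}, with \emph{release time} $s\in\{t_0,t_1,\dots\}\cup\{+\infty\}$, if $|x_0-Z-\delta\nu|\le\delta^2$ and
\[
x_{k+1}=x_k-\alpha_k\big(\nabla G(x_k)+p_k\nabla(\ell_f-\ell_*)^2(x_k)+e_k\big),
\]
where:
\begin{itemize}
\item $p_k\in[0,1]$, with $p_k=1$ if $t_k<s$ and $p_k=0$ if $t_k\ge s+\Theta$;
\item $|e_k|\le\sqrt\delta$ if $s'\le t_k<s'+\Theta$, and $|e_k|\le\delta^2e^{-\mu t_k}$ otherwise.
\end{itemize}
\end{definition}

The windows of length $\Theta$ allow the pairing to switch back and forth while two edges have nearly the same length.

\begin{proposition}\label{prop:unit}
If $\gamma$ and then $\delta$ are small enough, every admissible sequence converges, stays within $\sqrt\gamma/2$ of $Z$, and satisfies the following.
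\begin{enumerate}
\item For all $k$, $\ell_f(x_k)\le\ell_*+C\delta$ and $G(x_k)\le h_0+C\delta$.
\item If $t_k<s+\Theta$, then $|\xi(x_k)|\le C\delta$. If $t_k<s'$, then $\ell_g(x_k)\le\ell_*-\gamma/3$.
\item If $t_k\ge s'+\Theta$, then $x_k\in R$ and $G(x_k)\le h_*+\varepsilon$.
\item If $s<+\infty$, then $G(x_k)\to h_*$ and
\[
s+\Theta+e^{\theta s}/\delta\le s'\le C_\delta\,e^{6s}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix $\gamma$ so that the preceding propositions apply, with $\sqrt\gamma<\rho$ and $|\varpi|\le\rho$. Let $\bar\alpha=\delta$, and let $X^m$ be $Z_m$ with every frame displaced by $\delta\nu$. The cloud and the target of the theorem are this $X^m$ and $D_m$, dilated by $\delta^{-3}$. The iteration commutes with a simultaneous dilation of the cloud, the target and the noise. We therefore work before dilation, where the initial points are within $\delta^3$ of $X^m$ and the noise is $\delta^3\zeta_k$.

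\paragraph{Removing the noise.}
We may assume $\cV<+\infty$. By Doob's inequality, the martingale $N_k=\sum_{i<k}\alpha_ie^{\vartheta t_i}\zeta_i$ satisfies $\sup_k|N_k|\le1/2$ with probability at least $1-4\cV$. The rest of the proof is deterministic on this event. Summation by parts gives
\[
M_k:=\delta^3\sum_{i\ge k}\alpha_i\zeta_i=\delta^3\sum_{i\ge k}\big(e^{-\vartheta t_i}-e^{-\vartheta t_{i+1}}\big)(N_{i+1}-N_k),
\]
so $|M_k|\le\delta^3e^{-\mu t_k}$. The clouds $\tilde X_k=X_k-M_k$ satisfy $\tilde X_{k+1}=\tilde X_k-\alpha_ky_k$. Let $x^j_k$ be the frames of $\tilde X_k$. Set $s_1=0$, and let $s_{j+1}$ be the firing time of $(x^j_k)_k$.

\paragraph{Each frame is admissible.}
We show by induction on $k$ that the first $k$ steps of every frame $j$ satisfy Definition~\ref{def:adm} with release time $s_j$. We show at the same time that the blocks $\bar x^j$ follow gradient descent for $F_0$ with errors at most $\delta^2e^{-\mu t_i}$, and that the other points of $\tilde X_i$ do not move.

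Assume this for the first $k$ steps. Treating $j=1,\dots,m$ in turn, these steps can be prolonged to admissible sequences by taking zero errors. Hence Proposition~\ref{prop:unit} applies at index $k$. By Lemma~\ref{lem:descent}, the blocks $\bar x^j$ have traveled a distance at most $C\delta$. Formula \eqref{eq:formula} thus holds near $X_k$. By the chain rule for a maximum \cite[Section~2.3]{Cla83}, the component of $y_k$ on frame $j$ is
\[
\nabla F+p^j\,\nabla(\ell_f-\ell_*)^2+(1-p^{j+1})\,\nabla(\ell_g-\ell_*)^2,
\]
evaluated at $X_k$. Here $p^1=0$ and $p^{m+1}=1$. For $j<m$, write $\ell_g$ and $\ell_f'$ for the lengths in $X_k$ of $g$ in unit $j$ and of $f$ in unit $j+1$. Then $p^{j+1}\in[0,1]$ equals $1$ if $\ell_f'>\ell_g$, and $0$ if $\ell_f'<\ell_g$. There are three cases.
\begin{itemize}
\item If $t_k<s_{j+1}$, then $\ell_g\le\ell_*-\gamma/4$ and $|\ell_f'-\ell_*|\le C\delta$. Hence $p^{j+1}=1$.
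\item If $t_k\ge s_{j+1}+\Theta$, then $\ell_g\ge\ell_*+\varepsilon/2$ by Proposition~\ref{prop:PL}, while $\ell_f'\le\ell_*+C\delta$. Hence $p^{j+1}=0$.
\item In between, $|\ell_f'-\ell_*|\le C\delta$. Whatever the value of $\ell_g$, the numbers $(1-p^{j+1})(\ell_g-\ell_*)$ and $\max(\ell_g-\ell_*,0)$ differ by at most $|\ell_f'-\ell_*|$.
\end{itemize}
So the weights are as required. The terms involving $F$ and $\ell_g$ add up to $\nabla G$, exactly in the first two cases and up to $C\delta$ in the third. Finally, evaluating these Lipschitz gradients, and $\nabla F_0$, at $\tilde X_k$ rather than $X_k$ changes them by at most $C\delta^3e^{-\mu t_k}$. For small $\delta$, this completes the induction.

\paragraph{The firing times.}
By Proposition~\ref{prop:unit}, the times $s_1<\dots<s_{m+1}$ are finite. If $\delta\le\theta/2$, then $\theta s_{j+1}\ge2e^{\theta s_j}$, and so $s_{j+1}\ge\theta s_{j+1}\ge\tow(j)$.

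Conversely, choose $A\ge\Theta$ such that $A(C_\delta e^{6s}+1)\le2^{A(s+1)}$ for all $s\ge0$. Then $A(s_{j+1}+1)\le2^{A(s_j+1)}$. Hence there is an integer $j_0$, independent of $m$, such that
\begin{equation}\label{eq:tower}
\tow(j)\le s_{j+1}\quad(1\le j\le m),\qquad s_{j+1}+\Theta\le\tow(j+j_0)\quad(0\le j\le m).
\end{equation}

\paragraph{The loss.}
The three cases above also show that $|\cL(X_k)-\sum_jG(x^j_k)|\le Cm\delta$. In particular, $|\cL(X_0)-mh_0|\le Cm\delta$. Let $j(k)$ be the number of indices $j\le m+1$ with $s_j+\Theta\le t_k$. Units $j<j(k)$ have $G\le2\eta_0h_0$. Units $j>j(k)$ have $|G-h_0|\le C\delta$. Every unit has $0\le G\le h_0+C\delta$. Therefore
\[
\left|\frac{\cL(X_k)}{\cL(X_0)}-\max\Big(0,1-\frac{j(k)}m\Big)\right|\le2\eta_0+\frac1m+C\delta .
\]
By \eqref{eq:tower}, $j(k)$ differs from $\min(\log^*t_k,m+1)$ by at most $j_0+1$. The estimate of the theorem follows by fixing $\delta$ small, and then $m_0$ large.

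All the blocks of $\tilde X_k$ converge and $M_k\to0$, so $X_k$ converges. At the limit, $F_0=0$ and each frame minimizes $G$ at an interior point of $R$. Moreover $\ell_g>\ell_*>\ell_f'$ for every pair of consecutive units. Thus $\cL=\sum G+\sum F_0$ near the limit, which is a local minimizer. \qed

\section{Conclusion}

The loss converges under the assumptions of \cite{CCG20}, but even for the Wasserstein loss of a planar cloud it need not approach its limit within an elementary number of iterations. This is compatible with the rates of \cite{LCLO21,CS26}, because our iterates wait near saddle points.

The result is a worst-case statement. It relies on a specific target, and we have not estimated its constants. It does not cover noise of constant variance with learning rates $k^{-b}$, $b<1$, for which $\cV$ is infinite. It would be interesting to know whether such noise, or a random perturbation of the target, always restores an elementary rate, and whether a similar example exists for $0$-dimensional diagrams.

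\appendix

\section*{Proof of Proposition~\ref{prop:grid}}

We combine two standard tools: the absence of births at edges with a nonempty lune \cite{KMRT23}, and the projection of a Vietoris-Rips complex to the plane \cite{CdSEG10}.

\paragraph{Births.}
For $r\le1.2$, the complex $\VR_r(X)$ is a subgraph of the grid graph, and for $r=1.2$ it is the whole graph. No class dies in this range, and the births are the edges rejected by Kruskal's algorithm.

We claim that for non-adjacent $p,q\in S_m$, some point of $S_m$ is within $|p-q|-0.2$ of both. Let $p'$ be obtained from $p$ by a unit step towards $q$, along a coordinate in which they differ most. Then $|p-p'|=1\le|p-q|-0.4$. Also $|p-q|^2-|p'-q|^2\ge|p-q|/\sqrt2$, so $|p'-q|\le|p-q|-0.35$. This proves the claim unless $p'$ is a removed point.

If $p'$ is removed and not adjacent to $q$, take a second step towards $q$. The new point lies in $S_m$ and is within $2$ of $p$, whereas $|p-q|\ge\sqrt5$. If $p'$ is removed and adjacent to $q$, then $p$ and $q$ are midpoints of sides of a hole. We take the corner between them or, if the sides are opposite, a third midpoint.

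Consequently, in $X$, every edge outside the grid graph is the strictly longest side of a triangle. By induction on length, every $1$-cycle of $\VR_r(X)$ is homologous to a cycle of the grid graph. There are thus no births after $1.2$.

\paragraph{Deaths.}
Let $d_P$ be the length of the shorter chord of a bounded face $P$, and let $r\ge1.2$. The boundaries $\partial P$ generate $H_1(\VR_r(X))$. If $r\ge d_P$, then $\partial P$ is null-homologous. Indeed, a cell is filled by two triangles, and a hole by four corner triangles and two triangles along the chord.

Suppose $r<d_P$. Measured in $S_m$, the edges of $\VR_r(X)$ have length $1$, $\sqrt2$ or $2$, and length $2$ does not occur if $P$ is a cell. Its triangles therefore have sides $(1,1,\sqrt2)$, $(1,1,2)$ or $(\sqrt2,\sqrt2,2)$. None of these edges and triangles includes a chord of $P$, so all of them are at distance at least $1/2$ from the center of $P$. The piecewise affine map from the $2$-skeleton of $\VR_r(X)$ to the plane thus misses this center.

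The winding number around the center is then a linear form on $H_1(\VR_r(X))$, equal to $1$ on $\partial P$ and to $0$ on the other face boundaries. It follows that $\dim H_1(\VR_r(X))=\#\{P:d_P>r\}$, which determines the deaths. \qed

\section*{Proof of Proposition~\ref{prop:normal}}

\paragraph{Shape coordinates.}
Starting from the edge $H_1U_1$, add the vertices of the frame in the following order:
\begin{gather*}
U_2(H_1,U_1),\ T_2(U_1,U_2),\ U_3(U_2,T_2),\ H_3(U_2,U_3),\ V_2(H_1,H_3),\\
V_1(H_1,V_2),\ V_3(H_3,V_2),\ B_2(V_1,V_3),\ U_4(U_3,H_3),\ V_4(V_3,H_3),\ H_4,\\
U_5(U_4,H_4),\ V_5(V_4,H_4),\ H_5,\ U_6(U_5,H_5),\ V_6(V_5,H_5),\ H_7(U_6,V_6),\\
U_7(U_6,H_7),\ V_7(V_6,H_7),\ U_8(U_7,H_7),\ V_8(V_7,H_7),\ H_8,\ T_6(U_5,U_7),\ B_6(V_5,V_7).
\end{gather*}
A vertex followed by parentheses is joined to the two indicated vertices by non-collinear edges of $E$, and is located by their lengths. For $i=4,5,8$, the vertex $H_i$ is located by the length $a_i=|H_iU_i|$ and by its signed distance $\beta_i$ to the line $U_iV_i$, counted positively to the right. At $Z$, we have $\beta_4=\beta_5=0$ and $\beta_8=-\kappa$. The remaining vertices $T_4,T_5,T_8,B_4,B_5,B_8$ have degree one, and are located by a length and an angle.

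We call the $52$ lengths just used, together with $\beta_4,\beta_5,\beta_8$, the \emph{shape coordinates}. With the six angles and three coordinates for rigid motions, they form an analytic chart at $Z$. The functions $\ell,\ell_f,\ell_g$ depend only on the shape coordinates. The four unused edges of $E$ are $V_2B_2$, $H_4V_4$, $H_5V_5$ and $H_8V_8$.

\paragraph{The rank.}
Freeze the $52$ lengths at their reference values. The vertices listed before $H_4$ then form a rigid body, which we hold fixed. In particular, $|V_2B_2|$ is constant. Let $d_i=|U_iV_i|$, and let $\epsilon_i$ be the variation of $|H_iV_i|$ for $i=4,5,8$. We have
\begin{equation}\label{eq:toggle}
|H_iV_i|^2=d_i^2+a_i^2-2d_i\sqrt{a_i^2-\beta_i^2}.
\end{equation}
Here $d_4$ is constant, $d_5$ depends only on $\beta_4$, and $d_8$ only on $(\beta_4,\beta_5)$.

We compute two derivatives on the unperturbed grid. Moving $H_4$ to the right rotates the triangles $U_4H_4U_5$ and $V_4H_4V_5$ about $U_4$ and $V_4$, which gives $\partial d_5/\partial\beta_4=2$. In the same way, $\partial d_6/\partial\beta_5=2$. The rigid bodies $H_7U_6U_7U_8$ and $H_7V_6V_7V_8$ are hinged at $H_7$, so the angles $U_6H_7V_6$ and $U_8H_7V_8$ have a constant sum. This gives $\partial d_8/\partial\beta_5=-2$.

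These signs persist for small $\tau$. By \eqref{eq:toggle}, we obtain at $Z$
\[
d\epsilon_4=0,\qquad d\epsilon_5=b_1\,d\beta_4,\qquad d\epsilon_8=b_2\,d\beta_4-b_3\,d\beta_5-b_4\,d\beta_8,
\]
with $b_1,b_3>0$. The coefficient $b_4$ is zero if $\kappa=0$ and positive if $\kappa>0$. In shape coordinates, the differential of $\ell$ therefore has a one-dimensional kernel, so $J$ has rank $54$.

\paragraph{The slow motion.}
With the $52$ lengths still frozen, the equations $\epsilon_5=\epsilon_8=0$ define an analytic curve $\Gamma$, parametrized by $u=\beta_8+\kappa$. By \eqref{eq:toggle}, along $\Gamma$,
\[
\beta_5=-(b_4/b_3)u+O(u^2),\qquad\beta_4=-b_5\beta_5^2+O(\beta_5^4),\qquad\epsilon_4=b_6\beta_4^2+O(\beta_4^4),
\]
with $b_5,b_6>0$. Hence $\epsilon_4=bu^4+O(|u|^5)$, where $b>0$ if $\kappa>0$. On $\Gamma$, we have $\ell-\ell(Z)=\epsilon_4\mathbf e$, where $\mathbf e$ is the basis vector of $H_4V_4$.

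At $u=0$, the vertex $H_4$ is at rest and $H_5$ moves to the left with speed $b_4/b_3$. So $d\ell_f/du$ is negative if $\kappa>0$, and zero if $\kappa=0$. If $\kappa=0$, then $H_7$ is at rest and $H_8$ moves to the right, so $d\ell_g/du>0$. This remains true for small $\kappa$.

The gradients of the shape coordinates at $Z$ span a space containing $\cN$ as a hyperplane. Let $\nu$ be a unit normal to $\cN$ in this space. Let $\sigma$ be the affine function of the shape coordinates that vanishes at $Z$ and has gradient $\nu$ there. Then $(\sigma,z)$ is another system of shape coordinates. On $\Gamma$ we have $z=O(u^4)$, so $\Gamma$ is tangent to the $\sigma$-axis. Choosing the sign of $\nu$ so that $d\sigma/du>0$ gives the statements on $\kappa_1$ and $\kappa_2$.

\paragraph{The stresses.}
The $13$ vertices up to and including $H_4$ span $24$ edges of $E$. Their lengths depend on $22$ of the coordinate lengths and on $\beta_4$, and their derivative in $\beta_4$ vanishes at $Z$. This subframework thus has a two-dimensional space of stresses. As $56-54=2$, it carries all the stresses of the frame.

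Therefore $r$ depends only on the variation $\psi$ of these $23$ coordinates, and its differential vanishes at $\psi=0$. Since $\psi=O(u^2)$ on $\Gamma$, we have $\psi=O(\sigma^2+|z|)$, and so $\partial_zr=O(\sigma^2+|z|)$.

Finally, $\mathbf e$ is not in the range of $J$, because $d\epsilon_4=0$ when the $52$ lengths are frozen. Its projection onto the stresses is thus nonzero. On $\Gamma$, we get $r=\sigma^4\omega+O(|\sigma|^5)$, with $\omega\ne0$ if $\kappa>0$. Replacing $z=O(\sigma^4)$ by $0$ changes $r$ by $O(\sigma^6)$. All the constructions are analytic in $(\kappa,\gamma)$, since the rank of $J$ is constant. \qed

\section*{Proof of Proposition~\ref{prop:PL}}

On $\cB$, the gradients of a function of $\xi$ with respect to $x$ and to $\xi$ have comparable norms. Consider $F_\pin$ and $F_g=F+(\ell_g-\ell_*)^2$ as functions of $\xi$. Since $\kappa_1,\kappa_2\ne0$, their Hessians at $\xi=0$, $\gamma=0$ are positive definite. For small $\gamma$, both functions are therefore uniformly strongly convex on a fixed ball. The point $\xi=0$ is critical for $F_\pin$, which proves the first statement for $F_\pin$. The statement for $F_0$ holds because the three lengths of a path have linearly independent gradients.

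Consider a point of $\cB$ with $w=0$ and $\sigma=(1-\eta_0)\gamma/\kappa_2\ge(1-2\eta_0)\lambda$. It has $\ell_g<\ell_*$, so \eqref{eq:phi} gives $G\le(64\eta_0^2+o(1))h_0\le\eta_0h_0$. Thus $R$ is nonempty and $h_*\le\eta_0h_0$.

On $R$, we have $|Jz|^2\le h_0$. Hence $z=O(\gamma^4)$ and $r=\sigma^4(\omega+o(1))+o(\lambda^4)$. Since $|r-\lambda^4\omega|\le0.95\lambda^4|\omega|$, we obtain $0.4\lambda\le\sigma\le1.2\lambda$. It follows that $\ell_f-\ell_*=-\kappa_1\sigma+O(\gamma^2)<0$.

Suppose that the unit is not the last one. At a point of $R$ with $\ell_g\le\ell_*$, we have $\sigma\le(1+o(1))\lambda/(1+\eta_0)$. Then \eqref{eq:phi} and \eqref{eq:split} give $|\nabla G|\ge c\gamma^7$. As $h_0=O(\gamma^8)$, this implies $|\nabla G|^2\ge c\gamma^6(G-h_*)$.

At a minimizer of $G$ on $R$, we have $\sigma>0$ and $G<0.9h_0$, and $\xi=O(\gamma)$ is interior to $\xi(\cB)$. The minimizer is therefore a critical point of $G$, and must have $\ell_g>\ell_*$. Compactness now gives the third statement. The minimizer is also critical for $F_g$, so $h_*$ is the minimum of $F_g$. By strong convexity, $|\nabla G|^2\ge c(G-h_*)$ wherever $\ell_g>\ell_*$.

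For the last unit, note that $(1-u^4)^2$ has a single critical point in $[0.4,1.2]$, which is a nondegenerate minimum. By the $C^2$ convergence in \eqref{eq:phi}, we have $\varphi'^2\ge c\gamma^6(\varphi-h_*)$ on $[0.4\lambda,1.2\lambda]$, where $h_*$ is also the minimum of $\varphi$ on this interval. The gradient inequality follows from \eqref{eq:split}. In all cases, we may take $\theta=c\gamma^6$. \qed

\section*{Proof of Proposition~\ref{prop:unit}}

We argue up to the first index, if any, at which $x_k$ is farther than $\sqrt\gamma/2$ from $Z$. Each step has length at most $C\delta$, so all the points considered lie in $\cB$. We will find that the total distance traveled is $O(\gamma)+C\sqrt\delta$. This shows that there is no such index, and that the sequence converges.

\paragraph{Before and during the release.}
As long as $|\xi|\le C\delta$, we have $t_k<s'$ and $\nabla G=\nabla F$. For $t_k\le s$, apply Lemma~\ref{lem:descent} to $F_\pin$, with $A\le C\delta^2$. By induction on $k$, it gives $|\xi(x_k)|\le C\delta e^{-\theta t_k/2}$ and a distance traveled of at most $C\delta$. This settles the case $s=+\infty$.

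Let $s<+\infty$, and let $K$ be the first index with $t_K\ge s+\Theta$. The gradients of $F$ and of $(\ell_f-\ell_*)^2$ are $O(|\xi|)$, so
\[
|\xi(x_{k+1})|\le(1+C\alpha_k)|\xi(x_k)|+C\alpha_k|e_k| .
\]
By Gronwall's inequality,
\begin{equation}\label{eq:small}
|\xi(x_k)|\le C\delta e^{-\theta s/2}\qquad\text{for } s\le t_k\le t_K .
\end{equation}
The distance traveled up to index $K$ is at most $C\delta$.

\paragraph{One-step estimates.}
We must check that the frame stays on the side $\sigma>0$ of the saddle. Suppose that $t_k<s'$, and that $\sigma\ge0$ and $\ell_g<\ell_*$ at $x_k$. Set $q=-\varphi'(\sigma)$. By \eqref{eq:phi},
\begin{equation}\label{eq:q}
7|\omega|^2\lambda^4\sigma^3\le q\le9|\omega|^2\lambda^4\sigma^3\le\sigma^3/2 .
\end{equation}
Write $\nabla\ell_f(Z)=v-\kappa_1\nu$, where $v\in\cN$ and $|v|\le\sqrt2$. Then
\begin{equation}\label{eq:lf}
\ell_f-\ell_*=\langle v,w\rangle-\kappa_1\sigma+o(\sigma+|w|).
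\end{equation}
On $\cB$, the differentials of $\sigma$ and $w$ are within $o(1)$ of $\langle\nu,\cdot\rangle$ and of the projection onto $\cN$. Denote by $\Delta$ the increment from $k$ to $k+1$. From \eqref{eq:split} and \eqref{eq:lf},
\begin{align*}
\Delta\sigma&=\alpha_k\big[q+2p_k\kappa_1(\langle v,w\rangle-\kappa_1\sigma)+\mathrm{err}\big],\\
\Delta w&=\alpha_k\big[-2(J^TJ+p_kvv^T)w+2p_k\kappa_1\sigma v+\mathrm{err}\big],
\end{align*}
where each error has norm at most $o(1)(q+|w|+p_k\sigma)+2|e_k|$. The symmetric operator $J^TJ+p_kvv^T$ is at least $\mu$ on $\cN$. As $\alpha_k$ is small,
\begin{equation}\label{eq:w}
\Delta|w|\le\alpha_k\big[-2\mu|w|+3p_k\kappa_1\sigma+|\mathrm{err}|\big].
\end{equation}
Set
\[
I_k=\frac{16}{\mu}\delta^2e^{-\mu t_k},\qquad Y_k^\pm=\sigma(x_k)\pm\big(|w(x_k)|+I_k\big).
\]
We have $4|e_k|\le\mu I_k/4$ and $\Delta I\le-\frac34\mu\alpha_kI_k$. With \eqref{eq:weak}, this gives
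\[
\Delta Y^-\ge\alpha_k\Big[\frac q2+\mu|w|+\frac\mu2I_k-\frac\mu4p_k(\sigma+|w|)\Big].
\]
Now $\sigma+|w|=Y_k^-+2|w|+I_k$. So, if $Y_k^-\ge0$,
\begin{equation}\label{eq:lower}
\Delta Y^-\ge\alpha_k\Big[\frac q2+\frac\mu2|w|-p_kY_k^-\Big].
\end{equation}
If $p_k=0$, the same estimates give
\begin{equation}\label{eq:upper}
\Delta Y^+\le2\alpha_kq\le\alpha_k(Y_k^+)^3,\qquad\Delta|w|\le\alpha_k\big(-\mu|w|+q+2|e_k|\big).
\end{equation}

These inequalities hold at every step with $t_k<s'$, by induction. Indeed, $Y_0^-\ge\delta/2$, and \eqref{eq:lower} keeps $Y^-$, hence $\sigma$, positive. Up to index $K$ we have $|\xi|\le C\delta$. From index $K$ on, \eqref{eq:q} and \eqref{eq:upper} give $|w|\le O(\gamma^7)+C\delta$, up to and including the firing index. Therefore, for $t_k<s'$,
\[
\ell_g\le\ell_*-\gamma+\kappa_2\lambda/2+o(\gamma)+C\delta\le\ell_*-\gamma/3 .
\]

\paragraph{The escape.}
By \eqref{eq:small}, $Y_K^+\le y:=C\delta e^{-\theta s/2}$. While $Y^+\le2y$, its increments are at most $8\alpha_ky^3$. Thus $\sigma\le2y<\lambda/2$ as long as $0\le t_k-t_K\le1/(8y^2)$. For small $\delta$, this gives $s'\ge s+\Theta+e^{\theta s}/\delta$.

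By \eqref{eq:lower}, $Y_K^-\ge\frac\delta2e^{-2(s+\Theta+1)}$. After index $K$, the sequence $Y^-$ is nondecreasing. By \eqref{eq:q}, its increments are at least $\alpha_k(Y_K^-)^3/C$. Since $Y^-<\lambda/2$ before firing, we get $s'\le C_\delta e^{6s}$. Summing \eqref{eq:lower} over this phase also gives $\sum\alpha_k(q+|w|)=O(\gamma)$, so the distance traveled is $O(\gamma)+C\delta$.

During this phase, \eqref{eq:descent} and \eqref{eq:small} give $F\le h_0+C\delta^2$, whereas $\varphi(\sigma)\ge h_0-O(\gamma^4)\sigma^4$ by \eqref{eq:q}. Hence \eqref{eq:split} gives $|w|\le O(\gamma^2)\sigma^2+C\delta$. By \eqref{eq:lf},
\[
\ell_f-\ell_*\le-\kappa_1\sigma/2+2|w|\le C\delta .
\]

\paragraph{After firing.}
At the firing index, $|\sigma-\lambda/2|\le C\delta$, $|w|\le O(\gamma^7)+C\delta$ and $\ell_g<\ell_*$. By \eqref{eq:phi} and \eqref{eq:split},
\[
G\le\big((15/16)^2+o(1)\big)h_0+C\delta\le0.89\,h_0 .
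\]
From then on $p_k=0$ and $\sum\alpha_k|e_k|^2\le C\delta$, so \eqref{eq:descent} keeps $G\le0.9h_0$. Since $\sigma\ge0.4\lambda$ on $R$ and the steps have length at most $C\delta$, the sequence stays in $R$. In particular, $\ell_f<\ell_*$.

Lemma~\ref{lem:descent} applies to $G$ with $A\le h_0+C\delta\le2h_0$, and gives
\[
G(x_k)-h_*\le2h_0e^{-\theta(t_k-s')}.
\]
The right-hand side tends to $0$, and is at most $\varepsilon$ for $t_k\ge s'+\Theta$. Finally, the distance traveled after firing is at most $2\sqrt{2h_0/\theta}+C\sqrt\delta$. This is $O(\gamma)+C\sqrt\delta$, because $h_0=O(\gamma^8)$ and $\theta\ge c\gamma^6$. \qed

\end{document}
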